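# Sign identification in matching models for the marriage market

Claude

*Autonomous unpublished manuscript*

**Abstract.** I ask which assumptions on unobserved heterogeneity identify the direction of sorting in the separable one-to-one matching model with transferable utility. Singles are observed. The taste shocks may have any absolutely continuous, type-specific distribution whose choice probabilities are continuously differentiable with negative cross-derivatives. With three or more types, an assumption identifies the signs of the supermodular core in every market if and only if it point identifies the core up to one scale factor. The same equivalence holds for any two components that share a type, and it fails for components on disjoint pairs of types. No assumption that is preserved by mixing and rescaling identifies the sign of even one component in every market. Neither does the assumption of i.i.d. shocks.

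## 1 Introduction

Empirical work on the marriage market often turns on a sign. Are the education levels of spouses complements? Has this complementarity grown from one cohort to the next? In the separable model with transferable utility, both questions concern the supermodular core, a vector of cross-differences of the systematic match surplus. The core can be computed from match frequencies once the distribution of the taste shocks has been chosen. Under the Logit assumption of Choo and Siow (2006), each component is twice the log odds ratio of a $2\times2$ table of marriages.

Gualdani and Sinha (2023) replace the Logit assumption with nonparametric ones and obtain identified sets that are often unbounded. In some of their simulations, however, the sign of a component survives. They compare this with a result attributed to Graham (2011, 2013), by which i.i.d. shocks identify the sign, and infer that the i.i.d. assumption is not necessary. This leaves open what is necessary.

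One might expect a weak assumption to be enough. In one-sided choice models, exchangeable shocks reveal the ranking of the mean utilities at every vector of choice frequencies, although they leave the magnitudes undetermined. This paper asks which assumptions do the same for the direction of sorting. I work throughout with observed singles and with *regular* shocks, whose choice probabilities are continuously differentiable and have negative cross-derivatives.

The main result is that, with three or more types, there are none. If two specifications of the shocks agree on the signs of the core in every market, then their cores are proportional, with the same constant for all components and all markets. I also describe what can still differ between their surpluses. Apart from constants and a term in the population sizes, it is only a function of each type's singlehood rate.

The argument needs just two components that share a type, and this requirement is exact. For any collection of disjoint pairs of types, I give a nonparametric class that identifies the signs but not the magnitudes. Such exceptions require a form of independence of irrelevant alternatives (IIA). They are also out of reach of restrictions that are linear in the distribution functions and leave the unit of utility free. A class closed under mixing and rescaling never identifies the sign of a component in every market.

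For changes in sorting the conclusion is local and has no exceptions. Suppose that two specifications agree on the direction of every change in a component within a connected open set of markets, however small. Then they agree on the size of those changes up to scale.

Finally, i.i.d. shocks do not identify the sign in every market. I give an example with i.i.d. shocks, zero systematic surplus and an odds ratio above one. With i.i.d. normal shocks, an arbitrarily large odds ratio is compatible with a negative cross-difference.

Section 2 reviews the literature and Section 3 sets out the model. Section 4 contains the identification results, Section 5 applies them to i.i.d. shocks, and Section 6 concludes. Proofs are in Appendix A.

## 2 Literature review

Galichon and Salanié (2022) show that each fully specified shock distribution just identifies the surplus. Chiappori, Salanié, and Weiss (2017) use the supermodular core to measure sorting. Gualdani and Sinha (2023), building on Torgovitsky (2019), fix a nonparametric class and compute bounds in a given market. I take the class as the unknown.

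Several results identify a sign in *some* markets. The rank-order property of exchangeable shocks (Manski, 1975; Fox, 2007) does so through the inequalities of Fox (2018). The inequalities of Pakes and Porter (2024) do so when two types share a shock distribution. Chiappori, Costa-Dias, and Meghir (2020) propose a general sufficient criterion for an increase in sorting. Proposition 1 shows that, in the regular model with three or more types, criteria for the signs of the core must leave some markets undecided unless they point identify it up to scale. Chiappori, Costa-Dias, Meghir, and Zhang (2024) characterise the odds ratio by axioms on indices. Proposition 2 characterises the shock distributions under which it has the right sign.

For Graham (2011, 2013), I rely on the summary in Appendix C of Gualdani and Sinha (2023). Section 5 shows that the statement given there cannot hold for every market with singles. I make no claim about more restricted versions of it.

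The closest question is that of Komarova (2026). She asks when one partition of the probability simplex reveals the ranking of utilities for a whole class of one-sided choice models. She finds such partitions under exchangeability with balanced attention, and none in general without exchangeability. Here the object is a two-sided cross-difference, and the result is an equivalence between ordinal and cardinal identification. The proofs borrow from the uniqueness of additive representations (Debreu, 1960) and from the derivation of Logit from IIA (Luce, 1959).

## 3 The model

Men and women have types in $\{1,\dots,r\}$, with $r\ge2$. Option $0$ is to remain single.

**Assumption 1** (*Large separable market*). There is a continuum of agents of each type, and utility is perfectly transferable. A match between man $i$ of type $x$ and woman $j$ of type $y$ yields $\Phi_{xy}+\epsilon_{iy}+\eta_{xj}$. Singles receive $\epsilon_{i0}$ and $\eta_{0j}$. The vector $\epsilon_i$ has distribution $F_x$, and $\eta_j$ has distribution $G_y$.

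For a distribution $F$ on $\mathbb R^{r+1}$, let $\kappa_j(u,F)$ be the probability that option $j$ maximises $u_j+\epsilon_j$.

**Assumption 2** (*Regularity*). Each $F_x$ and $G_y$ is absolutely continuous. Its choice probabilities are continuously differentiable in $u$, with $\partial\kappa_j/\partial u_k<0$ for $j\ne k$.

Assumption 2 covers Logit, nested Logit, nondegenerate probit, and i.i.d. shocks with a bounded, continuous, positive density. It holds for any distribution after independent Logit noise of any size is added. It is preserved by rescaling and by finite mixtures.

A *specification* is a list $S=(\{F_x\},\{G_y\})$ that satisfies Assumption 2. A *market* $\mu$ is a list of positive masses of couples, $\mu_{xy}$, and of singles, $\mu_{x0}$ and $\mu_{0y}$. Row $x$ is $(\mu_{x0},\dots,\mu_{xr})$, with sum $m_x$. Column $y$ is $(\mu_{0y},\dots,\mu_{ry})$, with sum $w_y$. Rows and columns are called *lines*. Put $p_{y|x}=\mu_{xy}/m_x$ and $p_{x|y}=\mu_{xy}/w_y$.

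By Galichon and Salanié (2022), $\mu$ is the stable matching for $(\Phi,S)$ if and only if there are $U,V$ with $U_{x0}=V_{0y}=0$ and
$$
p_{y|x}=\kappa_y(U_{x\cdot},F_x),\qquad p_{x|y}=\kappa_x(V_{\cdot y},G_y),\qquad \Phi_{xy}=U_{xy}+V_{xy}. \tag{1}
$$

The next lemma collects standard facts about inverting choice probabilities (see Hofbauer and Sandholm, 2002). Write $|n|$ for the sum of the entries of $n$, $e_j$ for the $j$-th unit vector, and $\partial_d$ for the derivative in direction $d$.

**Lemma 1** (*Inversion*). Let $F$ satisfy Assumption 2. For each $n\in\mathbb R^{r+1}_{++}$ there is a unique $u(n)$ with $u_0=0$ and $\kappa(u(n),F)=n/|n|$. The map $u$ is $C^1$ and homogeneous of degree zero. Moreover:

- (a) For $k\neq j$ and $l\ne j$, both $\partial_{e_j}(u_j-u_l)$ and $\partial_{e_j-e_k}(u_j-u_l)$ are positive.
- (b) For distinct $j,k,l$, $\ \partial_{e_j-e_k}(u_j-u_l)=\partial_{e_j-e_l}(u_j-u_k)$.
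- (c) If $n_j/|n|\to0$ while $n_k/|n|$ stays bounded away from zero, then $u_j-u_k\to-\infty$.

Hence every specification rationalises every market, with unique $U$, $V$ and $\Phi$. The vector $U_{x\cdot}$ depends only on row $x$, and $V_{\cdot y}$ only on column $y$.

## 4 Identification

### 4.1 Data and parameters of interest

The analyst observes $\mu$. The components of the supermodular core are
$$
D_{xy}=\Phi_{xx}+\Phi_{yy}-\Phi_{xy}-\Phi_{yx},\qquad x\ne y.
$$
Given a specification, $D_{xy}$ is a function of $\mu$. Primes always refer to a second specification $S'$. An assumption on the shocks is a class $\mathcal S$ of specifications, and the identified set of $D_{xy}$ at $\mu$ consists of the values given by the members of $\mathcal S$.

**Definition 1** (*Sign identification*). $S$ and $S'$ *agree on* $D_{xy}$ if $D_{xy}$ and $D'_{xy}$ have the same sign in every market. A class *signs* $D_{xy}$ if any two of its members agree on it.

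Results about one component are stated for the pair $\{1,2\}$. By (1),
$$
D_{12}=\underbrace{U_{11}-U_{12}}_{a_1}+\underbrace{U_{22}-U_{21}}_{a_2}+\underbrace{V_{11}-V_{21}}_{b_1}+\underbrace{V_{22}-V_{12}}_{b_2}. \tag{2}
$$
The four terms depend on row 1, row 2, column 1 and column 2, respectively. Call $(\mu_{11},\mu_{12},\mu_{21},\mu_{22})$ the *block*. Every other entry of these four lines is *private*, in that it enters only one term. Under Logit, $D_{12}=2\ell$, where
$$
\ell=\log\frac{\mu_{11}\mu_{22}}{\mu_{12}\mu_{21}} .
$$

By Lemma 1(a) and (c), $D_{12}$ has a positive derivative in $\mu_{11}$ and takes every real value as $\mu_{11}$ varies. The same holds for $\mu_{22}$. Two specifications that fail to agree therefore give strictly opposite signs on a nonempty open set of markets.

### 4.2 Components that share a type

**Proposition 1** (*Signs determine magnitudes*). Let $x,y,z$ be distinct types. Two specifications agree on $D_{xy}$ and on $D_{xz}$ if and only if there is a constant $c>0$ such that, in every market,
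$$
D'_{xy}=cD_{xy}\qquad\text{and}\qquad D'_{xz}=cD_{xz}.
$$

The idea of the proof is as follows. Type $x$'s contribution to $D_{xy}$ can be offset exactly by adjusting $\mu_{yy}$. Agreement on signs therefore forces $S'$ to measure that contribution on a scale that is an increasing transformation of the scale of $S$. The same holds for $D_{xz}$. By Lemma 1(b), the two contributions have equal cross-effects under both specifications, so the two transformations have equal slopes. Their arguments vary independently, so the slope is constant.

**Corollary 1** (*The whole core*). Let $r\ge3$. The following are equivalent.

1. $S$ and $S'$ agree on every component of the core.
2. There is $c>0$ with $D'_{xy}=cD_{xy}$ for all pairs and all markets.
3. There are constants $c>0$, $\theta$ and $k_{xy}$, with $k_{xx}+k_{yy}=k_{xy}+k_{yx}$, and functions $\alpha_x,\beta_y$ such that, in every market,
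$$
\Phi'_{xy}=c\,\Phi_{xy}+k_{xy}+\theta\log\frac{w_y}{m_x}+\alpha_x(p_{0|x})+\beta_y(p_{0|y}).
$$

A class that signs the core thus point identifies the ratio of any two nonzero components, within a market or across markets. If it contains the Logit specification, all its members reproduce the Logit core up to scale. It can still be nonparametric about the decision to marry. For example, $D_{12}=2\ell$ whenever the shocks to the marriage options are i.i.d. standard Gumbel and the shock to singlehood is independent of them.

### 4.3 A single component

Say that a distribution is *IIA for the pair* $\{1,2\}$ if $u_1(n)-u_2(n)$ depends only on $n_1/n_2$.

**Proposition 2** (*One component*).

(i) Suppose that under $S$ at least one of $F_1,F_2$ and at least one of $G_1,G_2$ is not IIA for the pair. If $S'$ agrees with $S$ on $D_{12}$, then $D'_{12}=cD_{12}$ for a constant $c>0$.

(ii) $S$ agrees with Logit on $D_{12}$ if and only if there are strictly increasing functions $f,g$ and a constant $k$ such that, for $x,y\in\{1,2\}$ and in every market,
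$$
U_{x1}-U_{x2}=f\Big(\log\frac{\mu_{x1}}{\mu_{x2}}\Big)-k\,1\{x=2\},\qquad
V_{1y}-V_{2y}=g\Big(\log\frac{\mu_{1y}}{\mu_{2y}}\Big)+k\,1\{y=2\}.
$$

(iii) Let $E$ be a collection of disjoint pairs of types. There is a class that contains Logit, signs $D_{xy}$ for every pair in $E$, and identifies none of these components up to scale.

The class in (iii) is a generalised extreme value family with one nest for each pair and an unknown measure governing dependence within nests. Together, Propositions 1 and 2(iii) show that a set of components can all be signed, with none identified up to scale, exactly when no two of them share a type. With four education groups, this can be done for the bottom pair and the top pair. It cannot be done once the middle pair is added.

### 4.4 Linear restrictions

The restrictions used by Gualdani and Sinha (2023) are independence from types, symmetry, and identical distributions of shock differences. Each is linear in the distribution functions, as linear programming requires. Each is also unaffected by a common rescaling of the shocks. These two features alone rule out sign identification.

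For a distribution $F$, let $F^\sigma$ be the distribution of $\sigma\epsilon$. Let $S^{\sigma,\omega}$ replace each distribution $F$ in $S$ by $(1-\omega)F+\omega F^\sigma$.

**Proposition 3** (*Mixtures*). For every specification $S$ there are $\sigma,\omega\in(0,1)$ such that $S$ and $S^{\sigma,\omega}$ do not agree on $D_{12}$. Hence no nonempty class that is closed under mixing and common rescaling signs any component of the core.

**Remark 1.** The classes here are chosen before the data are seen. Gualdani and Sinha also set some payoffs equal to their Logit values in the observed market. I do not impose that normalisation.

### 4.5 Changes in sorting

Definition 1 involves markets in which a component is near zero, whereas observed sorting is often strong. Comparisons between cohorts raise the same issue in any region of the data.

**Proposition 4** (*Trends*). Let $O$ be a connected open set of markets, or a connected relatively open set of markets with given $\{m_x\}$ and $\{w_y\}$. Then $D_{12}(\mu)-D_{12}(\tilde\mu)$ and $D'_{12}(\mu)-D'_{12}(\tilde\mu)$ have the same sign for all $\mu,\tilde\mu\in O$ if and only if $D'_{12}=cD_{12}+k$ on $O$, for constants $c>0$ and $k$.

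This holds for every $r\ge2$, and it already grants that the cohorts share one specification. An assumption that settles the direction of every change near the observed data must identify the size of those changes up to scale.

## 5 Application to i.i.d. shocks

**Example** (*Positive sorting without complementarity*). Let $r=2$ and $\Phi=0$. Let all shocks be i.i.d., each the logarithm of a standard exponential variable. This is the smallest extreme value model studied by Carson, Sun, and Sun (2024). The variable $e^{u_j+\epsilon_j}$ is exponential with rate $z_j=e^{-u_j}$. For $\{j,k,l\}=\{0,1,2\}$, inclusion–exclusion gives
$$
\kappa_j=1-\frac{z_j}{z_j+z_k}-\frac{z_j}{z_j+z_l}+\frac{z_j}{z_0+z_1+z_2}.
$$
Take $U_{1\cdot}=(0,0,-\log2)$, $U_{2\cdot}=(0,\log2,0)$ and $V_{xy}=U_{yx}$, so that $U+V=0$. On both sides, type 1 has choice probabilities $(\frac5{12},\frac5{12},\frac16)$ and type 2 has $(\frac7{30},\frac8{15},\frac7{30})$. With masses 96 and 30 of the two types on each side, the stable matching is:

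| | Wife 1 | Wife 2 | Single men |
|---|---|---|---|
| **Husband 1** | 40 | 16 | 40 |
| **Husband 2** | 16 | 7 | 7 |
| **Single women** | 40 | 7 | |

The odds ratio is $35/32$, although the core is zero. Now lower $\mu_{22}$ to $6.5$ and keep the other entries. This specification gives $D_{12}<0$, by monotonicity in $\mu_{22}$. Logit gives $D_{12}=2\log(260/256)>0$. Both specifications have i.i.d. shocks that are independent of types.

The next result shows that the example is typical, and says which blocks do determine the sign.

**Proposition 5** (*Exchangeable shocks*).

(i) Let $F_1,F_2,G_1,G_2$ be exchangeable. Then $D_{12}$ has the sign of $\ell$ in every market if and only if $F_1,F_2$ have Logit choice probabilities with a common scale, and so do $G_1,G_2$.

(ii) Fix a block whose four entries are not all equal. If
$$
\min\{\mu_{11},\mu_{22}\}\ge\max\{\mu_{12},\mu_{21}\}, \tag{3}
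$$
then $D_{12}>0$ in every market with this block, under every exchangeable specification. If (3) fails, there is a market with this block in which $D_{12}<0$ under i.i.d. standard normal shocks.

The first half of (ii) is the known rank-order argument. The second half shows that no weaker condition on the block will do, even when the shocks are known to be i.i.d. normal. Condition (3) can fail at an arbitrarily large odds ratio.

With two types and no singles, IIA for the pair is vacuous. The formula in Proposition 2(ii) then validates the odds ratio for type-independent shocks. It is the third option that breaks this rule.

## 6 Conclusions

For regular shocks and observed singles, this paper reaches three conclusions. First, with three or more types, identifying the direction of sorting in every market is equivalent to point identifying the supermodular core up to scale. Second, for a single component, signs can be separated from magnitudes only under IIA for that pair on at least one side. Classes closed under mixing and rescaling never sign a component, and nor does the i.i.d. class. Third, identifying the direction of all changes near the data requires identifying their size up to scale.

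A particular market or comparison can still be decided by a weak assumption, as (3) illustrates. I have not characterised all such markets for a given class. Nor have I fully classified the single-component case when one side is IIA for the pair and the class excludes Logit.

## References

Carson, R.T., D.H. Sun, and Y. Sun (2024): "Random Utility Models with Skewed Random Components: the Smallest versus Largest Extreme Value Distribution," arXiv:2405.08222.

Chiappori, P.-A., M. Costa-Dias, and C. Meghir (2020): "Changes in Assortative Matching: Theory and Evidence for the US," Cowles Foundation Discussion Paper 2226.

Chiappori, P.-A., M. Costa-Dias, C. Meghir, and H. Zhang (2024): "Changes in Marital Sorting: Theory and Evidence from the US," Cowles Foundation Discussion Paper 2414.

Chiappori, P.-A., B. Salanié, and Y. Weiss (2017): "Partner Choice, Investment in Children, and the Marital College Premium," *American Economic Review*, 107(8).

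Choo, E., and A. Siow (2006): "Who Marries Whom and Why," *Journal of Political Economy*, 114(1).

Debreu, G. (1960): "Topological Methods in Cardinal Utility Theory," in *Mathematical Methods in the Social Sciences*, Stanford University Press.

Fox, J.T. (2007): "Semiparametric Estimation of Multinomial Discrete-Choice Models Using a Subset of Choices," *RAND Journal of Economics*, 38(4).

Fox, J.T. (2018): "Estimating Matching Games with Transfers," *Quantitative Economics*, 9(1).

Galichon, A., and B. Salanié (2022): "Cupid's Invisible Hand: Social Surplus and Identification in Matching Models," *Review of Economic Studies*, 89(5).

Graham, B. (2011): "Econometric Methods for the Analysis of Assignment Problems in the Presence of Complementarity and Social Spillovers," *Handbook of Social Economics*, 1B. Errata (2013), unpublished.

Gualdani, C., and S. Sinha (2023): "Partial Identification in Matching Models for the Marriage Market," *Journal of Political Economy*, 131(5); arXiv:1902.05610.

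Hofbauer, J., and W.H. Sandholm (2002): "On the Global Convergence of Stochastic Fictitious Play," *Econometrica*, 70(6).

Komarova, T. (2026): "Quantile Restrictions, Revealed Rankings, and the Limits of Multinomial Choice," arXiv:2608.16708.

Luce, R.D. (1959): *Individual Choice Behavior*, Wiley.

Manski, C.F. (1975): "Maximum Score Estimation of the Stochastic Utility Model of Choice," *Journal of Econometrics*, 3(3).

McFadden, D. (1978): "Modelling the Choice of Residential Location," in *Spatial Interaction Theory and Planning Models*, North-Holland.

Pakes, A., and J. Porter (2024): "Moment Inequalities for Multinomial Choice with Fixed Effects," *Quantitative Economics*, 15(1).

Torgovitsky, A. (2019): "Partial Identification by Extending Subdistributions," *Quantitative Economics*, 10(1).

## Appendix A. Proofs

### A.1 Proof of Lemma 1

The convex function $W(u)=E[\max_j(u_j+\epsilon_j)-\max_j\epsilon_j]$ has gradient $\kappa$. Its Hessian $H$ is symmetric, has negative off-diagonal entries, and has zero row sums. Hence
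$$
(Hv)_i=\sum_{k\ne i}|H_{ik}|\,(v_i-v_k), \tag{A.1}
$$
and $H$ is positive definite on $\{v_0=0\}$.

Put $p=n/|n|$. On $\{u_0=0\}$, the function $W(u)-p\cdot u$ is strictly convex. Its asymptotic slope in any direction $v\ne0$ is $\max_jv_j-p\cdot v>0$. It therefore has a unique minimiser, which is the unique solution of $\kappa(u)=p$. The inverse function theorem shows that $u$ is $C^1$, with $H\,\partial_du=\partial_dp$.

(a) For $d=e_j$, we have $\partial_dp=(e_j-p)/|n|$. For $d=e_j-e_k$, we have $\partial_dp=d/|n|$. In both cases the $j$-th coordinate is the only positive one. So $v=\partial_du$ is not constant, and (A.1) gives $(Hv)_i>0$ at every maximiser $i$ of $v$. Thus $j$ is the unique maximiser.

(b) Let $v=\partial_{e_j-e_k}u$ and $\tilde v=\partial_{e_j-e_l}u$. Both sides equal $|n|\,\tilde v^\top Hv$.

(c) Since $p_k\le\Pr(\epsilon_k-\epsilon_l\ge u_l-u_k)$ for $l\neq k$, all differences $u_l-u_k$ stay bounded above. Suppose that $u_j-u_k$ is bounded below along a subsequence. Then $u_j-u_l\ge-M$ for all $l$ and some $M$, so $p_j\ge\kappa_j(-Me_j)$. This number is positive, because $\kappa_j$ is nonnegative and strictly decreasing in $u_k$. This contradicts $p_j\to0$. ∎

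### A.2 A preliminary lemma

Let $\nu\in\mathbb R^{2r+1}_{++}$ collect the entries of row 1 and column 1. For a type $y\ne1$, define
$$
h_y(\nu)=U_{11}-U_{1y}+V_{11}-V_{y1},\qquad s_y(\nu)=\log(\mu_{y1}/\mu_{1y}).
$$
The remainder $D_{1y}-h_y$ depends only on row $y$ and column $y$. In particular, it does not depend on $\mu_{11}$.

**Lemma A.1.** Suppose that $S$ and $S'$ agree on $D_{1y}$.

(a) There is a $C^1$ function $\phi_y:\mathbb R^2\to\mathbb R$, with $\partial_1\phi_y>0$, such that $h_y'=\phi_y(h_y,s_y)$ at every $\nu$.

(b) If $h'_y-ch_y$ does not depend on $\mu_{11}$, then $D'_{1y}=cD_{1y}$.

*Proof.* (a) Complete $\nu$ to a market by setting $\mu_{yy}=\tau\mu_{1y}$ and all remaining entries equal to $\mu_{1y}$. After division by $\mu_{1y}$, row $y$ and column $y$ depend only on $(\tau,s_y)$. By homogeneity, $D_{1y}=h_y+\gamma(\tau,s_y)$ for a $C^1$ function $\gamma$. Likewise $D'_{1y}=h'_y+\gamma'(\tau,s_y)$.

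By Lemma 1, both $\gamma$ and $\gamma'$ have positive derivatives in $\tau$ and map $\tau\in(0,\infty)$ onto $\mathbb R$. So $h+\gamma(\tau,s)=0$ has a unique solution $\tau(h,s)$, which is $C^1$ with $\partial_h\tau<0$. At $\tau=\tau(h_y,s_y)$ we have $D_{1y}=0$, and hence $D'_{1y}=0$. Take $\phi_y(h,s)=-\gamma'(\tau(h,s),s)$.

(b) The function $D'_{1y}-cD_{1y}$ does not depend on $\mu_{11}$. Whatever the other entries, some value of $\mu_{11}$ makes $D_{1y}=0$, and then $D'_{1y}=0$. ∎

### A.3 Proof of Proposition 1

Sufficiency is immediate. For necessity, label the types $x=1$, $y=2$, $z=3$. Step 1 equates the slopes of $\phi_2$ and $\phi_3$. Step 2 shows that their arguments vary independently. Step 3 concludes.

**Step 1.** Let $\xi_y$ be the direction that raises $\mu_{11}$ and lowers $\mu_{1y}$ and $\mu_{y1}$, all at unit rate. It acts as $e_1-e_y$ on both row 1 and column 1. Lemma 1(a) and (b), applied to $F_1$ and $G_1$ and to their primed counterparts, give
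$$
\partial_{\xi_3}h_2=\partial_{\xi_2}h_3>0,\qquad \partial_{\xi_3}h'_2=\partial_{\xi_2}h'_3 .
$$
Moreover, $\xi_3$ leaves $s_2$ unchanged and $\xi_2$ leaves $s_3$ unchanged. Differentiating the identities of Lemma A.1(a) therefore yields
$$
\partial_1\phi_2(h_2,s_2)=\partial_1\phi_3(h_3,s_3)\qquad\text{at every }\nu. \tag{A.2}
$$
Call the common value $\lambda(\nu)$.

**Step 2.** The map $\nu\mapsto(h_2,s_2,h_3,s_3)$ has rank four everywhere. The entries $\mu_{21}$ and $\mu_{31}$ move $s_2$ and $s_3$ independently. It is thus enough to show that $(h_2,h_3)$ has rank two along directions that fix $s_2$ and $s_3$.

Consider three such directions: lowering $\mu_{12}$ and $\mu_{21}$ in proportion, lowering $\mu_{13}$ and $\mu_{31}$ in proportion, and raising $\mu_{11}$. Let $A$, $B$ and $C$ be the corresponding derivatives of $(h_2,h_3)$. By Lemma 1(a), lowering the mass of an option lowers its payoff relative to every other option. Hence
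$$
A_2>\max\{0,A_3\},\qquad B_3>\max\{0,B_2\},\qquad C_2>0,\quad C_3>0 .
$$
If the three vectors were collinear, $A$ and $B$ would be positive multiples of $C$. This would give both $C_2>C_3$ and $C_3>C_2$.

**Step 3.** By Step 2, the image of the map is open. Around each of its points it contains a product $N_2\times N_3$ of open subsets of $\mathbb R^2$. By (A.2), every value of $\partial_1\phi_2$ on $N_2$ equals every value of $\partial_1\phi_3$ on $N_3$. So $\lambda$ is locally constant. Since the orthant is connected, $\lambda$ equals a constant $c>0$.

As $s_y$ does not involve $\mu_{11}$, it follows that $\partial h'_y/\partial\mu_{11}=c\,\partial h_y/\partial\mu_{11}$ for $y=2,3$. Lemma A.1(b) completes the proof. ∎

### A.4 Proof of Corollary 1

Statement 3 implies statement 2, which implies statement 1. Statement 1 implies statement 2 by Proposition 1, because any two pairs are linked by a chain of overlapping pairs. It remains to derive statement 3 from statement 2.

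**Step 1.** The four differences $a_1'-ca_1,\dots,b_2'-cb_2$ sum to zero. So none of them varies with its private entries. By homogeneity, for $x,y\in\{1,2\}$ we can write
$$
\begin{aligned}
U'_{x1}-U'_{x2}-c(U_{x1}-U_{x2})&=f_x\big(\log(\mu_{x1}/\mu_{x2})\big),\\
V'_{1y}-V'_{2y}-c(V_{1y}-V_{2y})&=g_y\big(\log(\mu_{1y}/\mu_{2y})\big).
\end{aligned}
$$
Put $t=\log(\mu_{11}/\mu_{12})$ and $t^*=\log(\mu_{11}/\mu_{21})$. The triple $(t,t^*,\ell)$ ranges over $\mathbb R^3$, and
$$
f_1(t)-f_2(t-\ell)+g_1(t^*)-g_2(t^*-\ell)=0 .
$$
Differentiate in $t$, $t^*$ and $\ell$ in turn. This shows that $f_1,f_2$ are affine with a common slope $\theta_{12}$, and that $g_1,g_2$ are affine with slope $-\theta_{12}$. The same holds for every pair.

**Step 2.** In row $x$, the function $U'_{xx}-U'_{xy}-c(U_{xx}-U_{xy})$ equals $\theta_{xy}\log(\mu_{xx}/\mu_{xy})$ plus a constant. Lemma 1(b), under both specifications, gives $\theta_{xy}/\mu_{xx}=\theta_{xz}/\mu_{xx}$. So all pairs have the same slope $\theta$.

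**Step 3.** Define $\rho_y=U'_{xy}-cU_{xy}-\theta\log(\mu_{xy}/\mu_{x0})$, with $\rho_0=0$. This is a linear combination of three inverse maps, the last being that of Logit. It therefore satisfies Lemma 1(b). For types $y\neq z$, the difference $\rho_y-\rho_z$ is constant by Step 2. Hence
$$
\partial_{e_y-e_z}\rho_y=\partial_{e_y-e_0}(\rho_y-\rho_z)=0 .
$$
So $\rho_y$ is unchanged when mass moves between marriage options. By homogeneity, it depends only on $p_{0|x}$. Thus $U'_{xy}-cU_{xy}-\theta\log p_{y|x}$ is a constant plus a function $\alpha_x(p_{0|x})$.

In the same way, $V'_{xy}-cV_{xy}+\theta\log p_{x|y}$ is a constant plus a function $\beta_y(p_{0|y})$. Add the two expressions and use $p_{y|x}/p_{x|y}=w_y/m_x$. The restriction on $k_{xy}$ follows from statement 2. ∎

### A.5 Proof of Proposition 2

**Part (i).** Swapping the labels 1 and 2 on one side only changes the sign of both $D_{12}$ and $D'_{12}$. So we may assume that $F_1$ and $G_1$ are not IIA for the pair.

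Let $t(n)=\log(n_1/n_2)$. By homogeneity, row 1 and column 1 can be treated as independent vectors $n$ and $\tilde n$. Lemma A.1(a) then reads
$$
a_1'(n)+b_1'(\tilde n)=\phi_2\big(a_1(n)+b_1(\tilde n),\ t(n)-t(\tilde n)\big).
$$
Let $(\lambda,\theta)$ be the gradient of $\phi_2$ at this point. Differentiation gives
$$
\nabla a_1'(n)=\lambda\nabla a_1(n)+\theta\nabla t(n),\qquad
\nabla b_1'(\tilde n)=\lambda\nabla b_1(\tilde n)-\theta\nabla t(\tilde n). \tag{A.3}
$$
There is a point $n^0$ at which $\nabla a_1$ and $\nabla t$ are linearly independent. Otherwise $a_1$ would be constant on the convex level sets of $t$, which is IIA. There is a similar point $\tilde n^0$ for $b_1$.

At $n^0$, the first equation in (A.3) determines $(\lambda,\theta)=(c,\theta_0)$, with $c>0$, whatever $\tilde n$ is. So the second equation holds with $(c,\theta_0)$ at every $\tilde n$. At $\tilde n^0$, the second equation then forces $(\lambda,\theta)=(c,\theta_0)$ whatever $n$ is. So the first equation also holds with $(c,\theta_0)$ everywhere. Thus $h_2'-ch_2-\theta_0s_2$ is constant, and Lemma A.1(b) applies.

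**Part (ii).** Suppose that $D_{12}$ has the sign of $\ell$. Any one of the four lines can be completed to a market with $\ell=0$. Changing its private entries preserves $\ell=0$, and hence $D_{12}=0$. So all four distributions are IIA for the pair.

Write $U_{x1}-U_{x2}=f_x(\log(\mu_{x1}/\mu_{x2}))$ and $V_{1y}-V_{2y}=g_y(\log(\mu_{1y}/\mu_{2y}))$. These functions are strictly increasing by Lemma 1(a). With $t,t^*$ as in A.4,
$$
D_{12}=f_1(t)-f_2(t-\ell)+g_1(t^*)-g_2(t^*-\ell).
$$
Setting $\ell=0$ gives $f_1(t)-f_2(t)=g_2(t^*)-g_1(t^*)$ for all $t,t^*$. Both sides equal a constant $k$, as claimed.

Conversely, the stated form gives
$$
D_{12}=f(t)-f(t-\ell)+g(t^*)-g(t^*-\ell), \tag{A.4}
$$
which has the sign of $\ell$.

**Part (iii).** For a finite measure $\pi$ on $[1,2]$, define
$$
N(z,\tilde z)=\int(z^\rho+\tilde z^\rho)^{1/\rho}\,d\pi(\rho),\qquad
\Gamma(z_0,\dots,z_r)=\sum_{j=0}^rz_j+\sum_{\{x,y\}\in E}N(z_x,z_y).
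$$
The function $\Gamma$ is smooth and homogeneous of degree one. Its first derivatives are positive and its cross-derivatives are nonpositive. Its higher derivatives in distinct variables vanish. By McFadden (1978), $\exp\{-\Gamma(e^{-\epsilon_0},\dots,e^{-\epsilon_r})\}$ is therefore a distribution function, with $\kappa_j=z_j\Gamma_j/\Gamma$ at $z_j=e^{u_j}$. Assumption 2 holds, since
$$
\partial\kappa_j/\partial u_k=z_jz_k\,(\Gamma_{jk}/\Gamma-\Gamma_j\Gamma_k/\Gamma^2)<0 .
$$

Give this distribution to all types on both sides, and let $\pi$ vary. For $\{x,y\}\in E$, disjointness implies
$$
\log\frac{\kappa_x}{\kappa_y}=\psi(u_x-u_y),\qquad \psi(v)=v+\log\frac{1+\partial_1N(e^v,1)}{1+\partial_2N(e^v,1)} .
$$
Part (ii) applies with $f=g=\psi^{-1}$ and $k=0$, so the class signs $D_{xy}$.

The measure $\pi=0$ gives Logit. For the unit mass at $\rho=2$, $\psi(v)-v\to\pm\log2$ as $v\to\pm\infty$, so $f$ is not affine. Then (A.4), evaluated at $t=t^*$, is not a function of $\ell$ alone. It is therefore not proportional to the Logit value. ∎

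### A.6 Proof of Proposition 3

Suppose that $S$ agrees with every $S^{\sigma,\omega}$ on $D_{12}$. Step 1 derives an identity on the markets where $D_{12}=0$. Step 2 builds a path of such markets, and Step 3 shows that the identity fails along it.

**Step 1.** In a line $n$ with shares $p$, the payoffs under $S^{\sigma,\omega}$ solve $(1-\omega)\kappa(u)+\omega\kappa(u/\sigma)=p$. The implicit function theorem gives $H\,\partial_\omega u=p-\kappa(u/\sigma)$ at $\omega=0$. Since $H\,\partial_{e_j}u=(e_j-p)/|n|$,
$$
\partial_\omega u=-|n|\sum_j\kappa_j(u/\sigma)\,\partial_{e_j}u .
$$
If $u$ has a unique largest coordinate $j^*$, then $\kappa(u/\sigma)\to e_{j^*}$ as $\sigma\to0$.

Take a market with $D_{12}=0$ in which each of the four lines has a unique best option. The cross-difference under $S^{\sigma,\omega}$ is zero for all $\omega$. Differentiate at $\omega=0$ and let $\sigma\to0$ to obtain
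$$
\sum_{\text{four lines}}|n|\ \partial_{e_{j^*}}a(n)=0, \tag{A.5}
$$
where $a$ stands for the line's term in (2).

**Step 2.** For $|v|\le1/2$, let row 1 be $\kappa(u,F_1)$ with $u_1=v$, $u_2=0$ and all other coordinates equal to $-1$. Its best option is 1 if $v>0$ and 2 if $v<0$. Set $\mu_{21}=1$.

In each of the other three lines, let $\Sigma$ be the sum of its two block entries. Set its singles entry to $K\Sigma$ and its other private entries to $\Sigma$. The share of singles is then $K/(K+r-1)$.

If $u_j\ge u_0$, the share of singles is at most $\Pr(\epsilon_0\ge\epsilon_j)$. This probability is below one because $\kappa_j(0)>0$. So for a large fixed $K$, option 0 is the unique best option in these three lines, whatever the block.

Raising $\mu_{22}$ now moves the shares of row 2 and of column 2 in the direction $e_2-e_1$. By Lemma 1(a) and (c), $D_{12}$ has a positive derivative in $\mu_{22}$ and takes every real value. So there is a continuous function $\mu_{22}(v)$ along which $D_{12}=0$.

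**Step 3.** Identity (A.5) holds along this path for $v\ne0$. The terms from the other three lines are continuous at $v=0$. Comparing the limits from the right and from the left gives $\partial_{e_1}a_1=\partial_{e_2}a_1$ at $v=0$. But Lemma 1(a) gives $\partial_{e_1}a_1>0>\partial_{e_2}a_1$, a contradiction. ∎

### A.7 Proof of Proposition 4

Sufficiency is immediate. For necessity, let $\zeta_x$ be the direction that raises $\mu_{xx}$ and lowers $\mu_{x0}$ and $\mu_{0x}$, all at unit rate. It preserves the masses of all types. By Lemma 1(a), $D_{12}$ and $D'_{12}$ have positive derivatives along both $\zeta_1$ and $\zeta_2$.

Agreement on the direction of changes gives $D'_{12}=\psi(D_{12})$ for a function $\psi$ on the open interval $D_{12}(O)$. Moving along $\zeta_1$ shows that $\psi$ is $C^1$. Its derivative at $D_{12}$ is
$$
\partial_{\zeta_1}D'_{12}\,\big/\,\partial_{\zeta_1}D_{12}>0 .
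$$
This ratio depends only on row 1 and column 1. Moving along $\zeta_2$ leaves it unchanged, while $D_{12}$ covers a neighbourhood of its initial value. The derivative of $\psi$ is thus locally constant on an interval, and $\psi$ is affine. ∎

### A.8 Proof of Proposition 5

Under exchangeability, permuting the entries of $n$ permutes the payoffs, up to an additive constant.

**Part (i).** Suppose that $D_{12}$ has the sign of $\ell$. By Proposition 2(ii) and exchangeability, $F_1$ satisfies $u_j-u_k=f(\log(n_j/n_k))$ for all $j\ne k$. The identity $(u_1-u_2)+(u_2-u_0)=u_1-u_0$ shows that $f$ is additive. Being increasing, $f(t)=\sigma t$ for some $\sigma>0$, which is Logit.

The same argument applied to $F_2$ shows that $f-k$ is additive. So $k=0$, and $F_2$ has the same scale. The women's side is identical. The converse follows from Proposition 2(ii).

**Part (ii).** By symmetry, $u_1=u_2$ when $n_1=n_2$. By Lemma 1(a), $u_1-u_2$ then has the sign of $n_1-n_2$. The four terms in (2) thus have the signs of
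$$
\mu_{11}-\mu_{12},\qquad\mu_{22}-\mu_{21},\qquad\mu_{11}-\mu_{21},\qquad\mu_{22}-\mu_{12}.
$$
Under (3), all are nonnegative and at least one is positive.

If (3) fails, one term is negative. Keep its line fixed, and let the singles entries of the other three lines tend to infinity. It suffices to show that, with i.i.d. standard normal shocks, $u_1-u_2\to0$ as $n_0\to\infty$ with the other entries fixed.

By symmetry, assume $n_1\ge n_2$. Suppose that $u_1-u_2\ge\delta>0$ along a sequence. Lowering $u_1$ to $u_2+\delta$ can only lower $\kappa_1/\kappa_2$. Let $\varphi$ and $\mathcal N$ be the standard normal density and distribution function, and put $Q(s)=\prod_{k\ne1,2}\mathcal N(s+u_2-u_k)$. Then
$$
\frac{n_1}{n_2}\ \ge\ \frac{\int\varphi(s-\delta)\,\mathcal N(s)\,Q(s)\,ds}{\int\varphi(s)\,\mathcal N(s-\delta)\,Q(s)\,ds}\ \ge\ \int e^{\delta s-\delta^2/2}\,dP(s), \tag{A.6}
$$
where $P$ is the probability measure with density proportional to $\varphi(s)\mathcal N(s-\delta)Q(s)$.

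By Lemma 1(c), $b=u_0-u_2\to\infty$. For each $M$, there is a constant $C$, depending only on $M$ and $\delta$, such that
$$
P(s\le M)\ \le\ C\,\frac{Q(M)}{Q(M+1)}\ \le\ C\,\frac{\mathcal N(M-b)}{\mathcal N(M+1-b)}\ \longrightarrow\ 0 .
$$
The right side of (A.6) therefore diverges, while the left side is fixed. This is a contradiction. ∎
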